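# Sharp Limits of Subcomplex Preconditioners for Hodge Laplacians, with and without Collapsibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The up-Laplacian of a simplicial complex can be preconditioned by that of a weakly collapsible subcomplex, whose Cholesky factor has no fill. We determine how far this idea can go for unweighted 2-complexes with $m$ triangles. Suppose that a weakly collapsible subcomplex with the correct kernel exists and that $j$ more triangles may be added, with $j$ at most a small constant fraction of $m$. Then the best attainable condition number is $2^{\Theta(m/(j+1))}$ in the worst case. For $j=0$ and unit weights, the worst-case number of exact conjugate gradient steps to a fixed accuracy is $\Theta(m/\log m)$. Both lower bounds hold for complexes whose condition number is bounded before preconditioning.

We then drop collapsibility. We construct bounded-degree clique complexes, with boundary matrix of rank $r$, in which every subcomplex with at most $r+j$ triangles, however reweighted, leaves a condition number at least $s^{2-o(1)}$ as $s=\min\{m/j,\sqrt m\}\to\infty$. For $j\ge\sqrt m$ the exponent 2 is optimal. For graphs the corresponding bound is linear in $m/j$, up to logarithms.

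## 1. Introduction

Linear systems with Hodge Laplacians arise whenever flows or homology are computed on a simplicial complex. They can be solved in nearly linear time on suitable collapsible complexes in $\mathbb R^3$ [5], while on general 2-complexes they are as hard as arbitrary sparse systems [6]. Savostianov, Tudisco and Guglielmi [12] proposed an approach between these extremes. Their method, HeCS, greedily selects a weakly collapsible subcomplex and uses its triangular boundary matrix as a Cholesky-like preconditioner. They give a formula for the resulting condition number and report gains on sparse complexes, but give no a priori bound.

The method is a higher-order version of preconditioning a graph by a spanning tree. The graph case suggests three improvements: choose the subcomplex optimally, reweight it, and add a few simplices. Together these are very effective on graphs. A graph on $n$ vertices has a reweighted subgraph with $n-1+j$ edges and relative condition number at most $(n/j)\log^{O(1)}n$ [10].

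For arbitrary sums of $m$ rank-one matrices, the Batson–Spielman–Srivastava theorem [3] gives $O((m/j)^2)$ with $j$ terms more than the rank; see also Jambulapati and Sidford [9]. The lower bounds we know in this regime are at most linear in $m/j$, up to logarithms [1, 10]. Those of [14] concern a large number of terms per dimension.

In this work we show that the three improvements cannot bring 2-complexes close to the graph case. All our complexes are unweighted and have at most $m$ triangles.

1. A weakly collapsible subcomplex with the correct kernel can always be extended by $j$ triangles to reach condition number $2^{20m/(j+1)}$. For $j$ up to a constant fraction of $m$, only the constant in the exponent can be improved, even with an optimal subcomplex and optimal weights.
2. With unit weights and no added triangles, such a subcomplex gives fixed accuracy in $O(m/\log m)$ exact conjugate gradient steps. This order is also optimal.
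3. Without collapsibility, the worst-case condition number with $j\ge\sqrt m$ triangles more than the rank is $(m/j)^{2-o(1)}$ as $m/j\to\infty$.

The third result takes most of the work. It shows that the exponent of [3, 9] for general vectors is already attained by boundaries of triangles. This exponent is the break-even point in the usual analysis of recursive preconditioning, where a problem of size $m$ is replaced by $\sqrt\kappa$ problems of size $j$.

Our encoding of equations by punctured spheres is a variant of the one in [6]. Repeated doubling was used in [4] to obtain exponentially large effective resistances. There the complex itself is ill-conditioned, whereas in our exponential examples the ill-conditioning comes entirely from the requirement of collapsibility.

Section 2 fixes the notation and Section 3 describes the encoding. Weakly collapsible subcomplexes are treated in Section 4, Theorems 4.1, 4.3 and 4.4. Section 5 builds a random subspace that is cheap to encode and hard to subsample. Section 6 turns it into the quadratic lower bound, Theorem 6.2.

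## 2. Up-Laplacians and their subcomplexes

Let $\mathcal K$ be a 2-dimensional simplicial complex with $m$ triangles. Let $B$ be its edge–triangle boundary matrix, with columns $b_\tau$, and set
$$L=L_1^\uparrow=BB^\top,\qquad r=\operatorname{rank}B,\qquad \mathcal F=\operatorname{im}B^\top\subseteq\mathbb R^m .$$
We write $\kappa_+(L)$ for the ratio of the extreme positive eigenvalues of $L$. The Euclidean norm is $|v|$, and $v_S$ is the restriction of $v$ to the coordinates in $S$. Constants in $O(\cdot)$, and the bound on vertex degrees meant by "bounded degree", are absolute.

Subcomplexes keep all vertices and edges, so we identify them with sets $T$ of triangles.

**Definition 2.1 (Subcomplex preconditioner).** For weights $w_\tau>0$, let $L_{T,w}=\sum_{\tau\in T}w_\tau b_\tau b_\tau^\top$. The *excess* of $T$ is $|T|-r$. The set $T$ is *spanning* if $\ker L_{T,w}=\ker L$. In that case let $\theta_1\ge\dots\ge\theta_r$ be the positive eigenvalues of $L_{T,w}^+L$, and put $\kappa(T,w)=\theta_1/\theta_r$. Otherwise put $\kappa(T,w)=\infty$. For unit weights we write $L_T$ and $\kappa(T)$.

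If $T$ is spanning and $CC^\top=L_{T,w}$, then $\kappa(T,w)=\kappa_+(C^+L(C^+)^\top)$, the quantity studied in [12]. It is also the ratio of the extreme values of
$$\frac{\sum_{\tau\in T}w_\tau f_\tau^2}{|f|^2},\qquad 0\ne f\in\mathcal F. \tag{2.1}$$
With unit weights, all $\theta_i\ge1$.

**Definition 2.2 (Weak collapsibility, [12]).** An edge is *free* if it lies in exactly one remaining triangle. The set $T$ is *weakly collapsible* if it can be emptied by repeatedly deleting a triangle with a free edge.

If $\Sigma$ is the sequence of free edges used, the submatrix $B_{\Sigma,T}$ is triangular with diagonal entries $\pm1$. Hence a weakly collapsible $T$ is spanning exactly when $|T|=r$. Subsets of weakly collapsible sets are weakly collapsible, so the greedy selection in HeCS returns an inclusion-maximal one.

**Remark 2.3.** The existence of a spanning weakly collapsible set has to be assumed, despite the remark that follows the heavy subcomplex algorithm in [12]. A triangulated dunce hat [15] has $r=m$ and no free edge, so it has no such set. The examples in Section 4 do not have this defect.

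## 3. The simplicial complex of a linear system

**Definition 3.1 (Short system).** A *short system* is a list of $p$ linear forms in variables $g_1,\dots,g_d$. Each form is written as a sum of one to four terms $\pm g_a$, with repetitions allowed and no cancellation performed. Each variable occurs in at most six terms in total. We denote the coefficient matrix by $R\in\mathbb Z^{p\times d}$.

For each number of holes from one to four, fix an oriented triangulated sphere with that many holes, each bounded by a 3-cycle. Add a collar at every hole. Distinct holes are then at distance at least three, and every triangle has an interior vertex.

Take disjoint oriented 3-cycles $\gamma_1,\dots,\gamma_d$. For each form take a sphere with one hole per term, and glue the hole of a term $\pm g_a$ to $\pm\gamma_a$. The collars ensure that the result is a simplicial complex. Let $\mathcal K(R)$ be its barycentric subdivision, which is a clique complex of bounded degree.

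The coherently oriented triangles coming from the $i$-th form make up the *piece* $P_i$. Its size depends only on the number of terms and is at most a constant $c_0$. Edges not on any $\gamma_a$ are *interior*. Each interior edge lies in exactly two triangles, both in the same piece, and each piece is connected through its interior edges. A piece is *complete* in $T$ if it is contained in $T$.

**Lemma 3.2 (Encoding).** *The complex $\mathcal K(R)$ has the following properties.*

(i) *A vector $f$ lies in $\mathcal F$ if and only if $\big(\sum_{\tau\in P_i}f_\tau\big)_i=Rg$ for some $g$. In that case $f=B^\top x$ with $|x|=O(|f|+|g|)$. In particular, $m-r=p-\operatorname{rank}R$.*

(ii) *A spanning set $T$ omits at most one triangle from each piece, and for all $w$ and $g$,*
$$|Rg|^2\le 2\,\kappa(T,w)\sum_{P_i\text{ complete}}(Rg)_i^2. \tag{3.1}$$

*Proof.* (i) The boundary of $P_i$ is the $i$-th form evaluated on the cycles $\gamma_a$. So the piece sums of $B^\top x$ equal $Rg$, where $g_a$ is the sum of $x$ along $\gamma_a$.

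Conversely, suppose $f$ has piece sums $Rg$. Let $x_0$ carry $g_a$ on one edge of each $\gamma_a$ and vanish elsewhere. Then $f-B^\top x_0$ sums to zero on every piece. An interior edge between $\tau$ and $\tau'$ contributes $\pm(\delta_\tau-\delta_{\tau'})$ to $\mathcal F$. These vectors span all vectors with zero piece sums, with bounded coefficients because the pieces are connected and of bounded size.

(ii) If two triangles $\tau,\tau'$ of one piece were omitted, then $\delta_\tau-\delta_{\tau'}\in\mathcal F$ would vanish on $T$, so $T$ would not be spanning.

Scale $w$ so that the maximum of (2.1) is 1. Every $\tau\in T$ has an interior edge $e$, and testing with $f=B^\top\delta_e$ gives $w_\tau\le2$. Hence $|f|^2\le2\kappa(T,w)|f_T|^2$ on $\mathcal F$. Apply this to the vector that carries $(Rg)_i$ on a single triangle of each $P_i$, choosing the omitted triangle when there is one. ∎

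## 4. Conditioning by a weakly collapsible subcomplex

### 4.1. Upper bounds

The guarantees below come from a determinant estimate. The patching step follows the pattern of [10], and the treatment of outlying eigenvalues is that of [2].

We use the following case of [1, Thm. 3.5]. If $W\in\mathbb R^{m\times d}$ has orthonormal columns and $d<j\le m$, there is a set $J$ of at most $j$ rows such that
$$|(Wz)_J|\ge\frac{1-\sqrt{d/j}}{1+\sqrt{m/j}}\,|z|\qquad\text{for all }z. \tag{4.1}$$

By PCG we mean the conjugate gradient method for a consistent system with matrix $L$, preconditioned by $L_T^+$, started at zero and run in exact arithmetic. Suppose the solution has a fraction $\omega_i$ of its energy $x^\top Lx$ along the $i$-th eigenvector. The squared relative error in the energy norm after $k$ steps is then
$$\min_{\deg\pi\le k,\ \pi(0)=1}\ \sum_i\omega_i\,\pi(\theta_i)^2. \tag{4.2}$$

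**Theorem 4.1 (Guarantees for a collapsible subcomplex).** *Let $T$ be spanning and weakly collapsible in an unweighted complex with $m\ge2$ triangles.*

(i) *For $0\le j\le m$ there is a set $J$ of at most $j$ triangles with $\kappa(T\cup J)\le2^{20m/(j+1)}$.*

(ii) *PCG reaches relative error $\varepsilon\in(0,1)$ within $2m/\log_2m+\lceil\tfrac12\sqrt m\ln(2/\varepsilon)\rceil$ steps.*

*Proof.* Let $B_\Sigma$ consist of the $r$ rows of $B$ indexed by the free edges of a collapse. These rows form a basis of $\mathcal F$ and have at most $3m$ nonzero entries. The arithmetic–geometric mean inequality gives
$$\prod_i\theta_i=\frac{\det(B_\Sigma B_\Sigma^\top)}{\det(B_{\Sigma,T})^2}\le\Big(\frac{3m}r\Big)^r\le e^{3m/e}<4^m. \tag{4.3}$$

(i) Since all $\theta_i\ge1$, we may take $J=\varnothing$ when $j\le3$. Let $j\ge4$ and $\eta=4^{-4m/j}$. The quadratic form $|f_T|^2$ on $\mathcal F$ has eigenvalues $1/\theta_i$. By (4.3), its eigenvectors with eigenvalue below $\eta$ span a space $H$ of dimension at most $j/4$. By (4.1), there is a set $J$ of at most $j$ triangles such that $|f|\le4\sqrt{m/j}\,|f_J|$ on $H$.

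Write $f\in\mathcal F$ as $f'+f''$ with $f'\in H$ and $f''\perp H$, and put $\mu=|f_{T\cup J}|$. Then
$$|f''|\le\mu/\sqrt\eta,\qquad |f'|\le4\sqrt{m/j}\,(\mu+|f''|).$$
Therefore $\kappa(T\cup J)\le81(m/j)/\eta\le2^{16m/j}\le2^{20m/(j+1)}$.

(ii) By (4.3), at most $2m/\log_2m$ of the $\theta_i$ exceed $m$. In (4.2), take the product of the factors $1-x/\theta_i$ for these eigenvalues with the normalized Chebyshev polynomial of $[1,m]$. Each linear factor has modulus at most 1 on $[1,m]$, so the usual Chebyshev estimate applies. ∎

### 4.2. Complexes that force the choice of subcomplex

Let $A$ be a short system of $d$ forms in $d$ variables, in which each variable occurs in at most three terms. Assume that the $i$-th form consists of the single term $g_i$ and terms in earlier variables. Append the $d$ forms
$$g_i+g_i-g_i,\qquad i=1,\dots,d .$$
We call their pieces *hats*, after the analogous relation in the dunce hat [15]. Let $\mathcal K_A$ be the resulting complex. Let $c_{\rm hat}$ be the size of a hat, and $D$ the diagonal matrix of the sizes of the pieces of $A$.

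**Lemma 4.2 (Structure of $\mathcal K_A$).**

(i) *$\kappa_+(L)=O(1)$, and some set $T$ of excess zero has $\kappa(T)=O(1)$.*

(ii) *A set is weakly collapsible if and only if it contains no complete hat. The spanning weakly collapsible sets are exactly those that omit one triangle from each hat and nothing else. HeCS returns such a set.*

(iii) *For every such set, with unit weights, the eigenvalues of $c_{\rm hat}I+A^{-1}DA^{-\top}$ are among the $\theta_i$.*

*Proof.* The coefficient matrix consists of $A$ stacked on $I$, so $m-r=d$.

(i) For $f\in\mathcal F$, the vector $g$ in Lemma 3.2(i) is the vector of hat sums. Thus $f=B^\top x$ with $|x|=O(|f|)$, which bounds the positive eigenvalues of $L$ from below. Bounded degree bounds them from above.

Now let $T$ omit one triangle from each piece of $A$. The hat sums determine $g$, and hence the omitted entries of $f$, through a map of bounded norm. So $|f|=O(|f_T|)$.

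(ii) Every edge of a hat lies in at least two of its triangles. Thus no triangle of a complete hat can be the first one of that hat to be deleted.

Any incomplete piece can be emptied through its interior edges, starting next to the omitted triangles. If no hat is complete, first empty all incomplete pieces. Then treat the remaining pieces of $A$ in decreasing order. When the $i$-th is reached, the edges of $\gamma_i$ are free, and one deletion makes the piece incomplete.

The maximal weakly collapsible sets therefore omit exactly one triangle per hat. They have $m-d=r$ triangles and so are spanning, while smaller sets are not.

(iii) The restriction $f_T$ can be prescribed freely, and $Ag$ is then the vector of its sums over the pieces of $A$. The omitted entry of hat $i$ equals $g_i$ minus the other $c_{\rm hat}-1$ entries of that hat. So the omitted entries are $Xf_T$ for a matrix $X$ with
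$$XX^\top=A^{-1}DA^{-\top}+(c_{\rm hat}-1)I .$$
The $\theta_i$ are the eigenvalues of $I+X^\top X$. ∎

### 4.3. Lower bounds

By Lemma 4.2, every $\mathcal K_A$ is a well-conditioned clique complex of bounded degree on which HeCS preserves the kernel.

**Theorem 4.3 (Exponential condition number).** *There are constants $c,c'>0$ such that, for all $j\ge0$ and $m\ge c'(j+1)$, some $\mathcal K_A$ with at most $m$ triangles has the following property. If $T$ is the union of a weakly collapsible set and at most $j$ further triangles, then for all weights $w$,*
$$\kappa(T,w)\ge2^{cm/(j+1)} .$$

*Proof.* Take $c'=6c_0$ and $N=\lfloor m/(2c_0(j+1))\rfloor\ge3$. Let $A$ consist of $j+1$ disjoint copies of the doubling chain
$$g_1,\quad g_2-2g_1,\quad\dots,\quad g_N-2g_{N-1}. \tag{4.4}$$
We may assume that $T$ is spanning. Some copy receives none of the further triangles, so all its hats are incomplete. Set $g_i=2^{i-1}$ on this copy and zero elsewhere. The only nonzero forms are the first form of the chain, with value 1, and the hats of the chain. Now (3.1) gives $\kappa(T,w)\ge4^{N-1}/2\ge2^N$. ∎

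A few large eigenvalues do not slow PCG much. Indeed, the experiments in [12] show larger gains in iteration count than in condition number. To bound the iteration count we place many eigenvalues near Chebyshev points, the classical worst case for the conjugate gradient method [8].

**Theorem 4.4 (Number of iterations).** *There is a constant $c>0$ such that, for all large $m$, some $\mathcal K_A$ with at most $m$ triangles has the following property. For every spanning weakly collapsible $T$ with unit weights, there is a right-hand side for which PCG has relative error at least $1/2$ after $\lfloor cm/\log m\rfloor$ steps.*

*Proof.* We first build a block with one prescribed eigenvalue. Let $1\le a<2^b$ be an integer with binary digits $\beta_1,\dots,\beta_b$, most significant first, and let $\ell=3b$. The system $A(a)$ has three parts:

- a doubling chain (4.4) in variables $u_1,\dots,u_\ell$;
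- the forms $x_i-x_{i-1}$ and $y_i-2y_{i-1}-\beta_ix_i$ for $1\le i\le b$, where $x_0=u_\ell$, $y_0=0$, and zero terms are left out;
- the forms $z_k-2z_{k-1}$ for $1\le k\le\ell$, where $z_0=y_b$.

The middle part multiplies by $a$. So the entry of $A(a)^{-1}$ in row $z_k$ and column $u_i$ is $a\,2^{k+\ell-i}$, and these entries form a block of rank one. All other entries are at most $2^{\ell+b}$. Hence
$$\|A(a)^{-1}D^{1/2}\|=a\Gamma+O(b\,2^{\ell+b}),$$
where $\Gamma\ge4^\ell/2$ does not depend on $a$. By Lemma 4.2(iii), the block contributes an eigenvalue $\Gamma^2a^2(1+O(b\,4^{-b}))$.

For large $N$, put $\xi_i=1+2N^2(1-\cos(i\pi/N))$ for $0\le i\le N$. These points are at least 1 and at mutual distance at least 1. Let $l_i$ be their Lagrange polynomials. The values $l_i(0)$ alternate in sign, so interpolating the Chebyshev polynomial $\mathrm T_N$ gives
$$\sum_i|l_i(0)|=\mathrm T_N\Big(1+\frac1{2N^2}\Big)\le\cosh1<1.6 .$$

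Let $A$ be the disjoint union of the systems $A(a_i)$, where $a_i=\lfloor N^3\sqrt{\xi_i}\rfloor$ and $b=\lceil\log_2(4N^4)\rceil$. Then $\mathcal K_A$ has $O(N\log N)$ triangles, so we can take $N$ of order $m/\log m$. For every spanning weakly collapsible $T$, the preconditioned matrix has eigenvalues
$$\vartheta_i=\Gamma^2N^6\big(\xi_i+O(N^{-2})\big),\qquad 0\le i\le N.$$

Let $\tilde l_i$ be the Lagrange polynomials of the $\vartheta_i$. Each of the $N$ factors of $l_i(0)=\prod_{k\ne i}\xi_k/(\xi_k-\xi_i)$ changes by a factor $1+O(N^{-2})$. Hence $\Omega=\sum_i|\tilde l_i(0)|\le2$ for large $N$. Choose a solution with energy fractions $\omega_i=|\tilde l_i(0)|/\Omega$ on the corresponding eigenvectors. If $\deg\pi\le N$ and $\pi(0)=1$, then
$$1=\sum_i\tilde l_i(0)\pi(\vartheta_i)\le\Omega\Big(\sum_i\omega_i\,\pi(\vartheta_i)^2\Big)^{1/2}.$$
The claim follows from (4.2). ∎

## 5. A subspace that is hard to subsample

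On the complexes $\mathcal K_A$, giving up collapsibility removes the whole difficulty. A lower bound for arbitrary subcomplexes needs a subspace $V\subseteq\mathbb R^n$ that is badly conditioned on every set of slightly more than $\dim V$ coordinates.

A dense random subspace would cost at least $n^2$ triangles in our encoding. We use instead a tree of random rotations, in which a subtree with $n$ coordinates communicates with its parent through about $\sqrt n$ variables. This is just enough randomness for a union bound over the $2^n$ coordinate sets.

### 5.1. Construction

Fix an integer $q$, and put $n_h=2q^{2h}$ and $t_h=2q^h$. We define orthogonal decompositions
$$\mathbb R^{n_h}=X_h\oplus\operatorname{im}J_h\oplus Y_h,\qquad \dim X_h=\dim Y_h=(n_h-t_h)/2,$$
where $J_h:\mathbb R^{t_h}\to\mathbb R^{n_h}$ is an isometry. Start with $J_0=I$ and $X_0=Y_0=0$.

For $h\ge1$, let $\hat X,\hat J,\hat Y$ be the direct sums of $q^2$ copies of $X_{h-1},J_{h-1},Y_{h-1}$. The domain of $\hat J$ has dimension $M_h=q^2t_{h-1}=qt_h$. Choose a rotation $[U_0\ U_1\ U_2]\in SO(M_h)$, where $U_1$ has $t_h$ columns and $U_0,U_2$ have equal size. Set
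$$X_h=\hat X\oplus\operatorname{im}(\hat JU_0),\qquad J_h=\hat JU_1,\qquad Y_h=\hat Y\oplus\operatorname{im}(\hat JU_2).$$
Finally, let $V_h=X_h\oplus\operatorname{im}J_h=Y_h^\perp$.

**Theorem 5.1 (Hard subspace).** *There are constants $q_0$ and $c_1\ge1$ such that, for $q\ge q_0$, the rotations can be chosen with the following property. For every $h\ge1$ and every set $S$ of at most $\dim V_h+4t_h$ coordinates, there is a nonzero $v\in V_h$ with*
$$|v_S|\le4(c_1/q)^{h-1}|v| .$$

The proof uses one probabilistic estimate.

**Lemma 5.2 (Random frames).** *Let $N\ge4$. Let $Q$ consist of the first $u$ columns of a Haar matrix in $SO(N)$, and let $P$ be an orthogonal projection of rank $\alpha N$. Each of the inequalities*
$$\|PQ\|_F\le\sqrt{\alpha u}+\frac{7u}{\sqrt N},\qquad \|Q^\top PQ-\alpha I\|_F\le\frac{16u}{\sqrt N}$$
*fails with probability at most $e^{-u^2}$.*

*Proof.* By [11, Thm. 5.17], a function on $SO(N)$ that is $\lambda$-Lipschitz in the Frobenius norm exceeds its mean by $\delta$ with probability at most $\exp(-(N-2)\delta^2/(24\lambda^2))$. The two norms are 1-Lipschitz and 2-Lipschitz, respectively.

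The first norm has mean square $\alpha u$. A diagonal entry of $Q^\top PQ$ has mean $\alpha$ and variance $2\alpha(1-\alpha)/(N+2)$. An off-diagonal entry has mean square at most $1/(N-1)$, as one sees by conditioning on one of its two columns. So the second norm has mean at most $2u/\sqrt N$. Take $\delta=7\lambda u/\sqrt N$. ∎

### 5.2. The induction hypothesis

Fix a level and omit its index. For a set $S$ of coordinates, define
$$e(S)=|S|-\frac n2+\dim\{x\in X:x_S=0\},\qquad \rho_S(y)=\min_{x\in X}|(Jy+x)_S| .$$
The function $\rho_S^2$ is a positive semidefinite quadratic form on $\mathbb R^t$. We have
$$e(S)\ge-t/2,\qquad \dim\ker\rho_S\ge t/2-e(S). \tag{5.1}$$
The first inequality holds because at least $\dim X-|S|$ dimensions of $X$ vanish on $S$. The second holds because $\ker\rho_S$ is isomorphic to $\{v\in V:v_S=0\}/\{x\in X:x_S=0\}$.

**Definition 5.3 (Good level).** A level is *$\varepsilon$-good* if the following holds, both as stated and with $X$ and $Y$ exchanged. For every $S$ with $e(S)\le5t$, there is a subspace of dimension at least $0.9t$ on which $\rho_S(y)\le\varepsilon|y|$.

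Level 0 is 1-good. Theorem 5.1 therefore follows by induction from the next lemma.

**Lemma 5.4 (One level).** *There are constants $q_0$ and $c_1\ge1$ such that, if $q\ge q_0$ and level $h-1$ is $\varepsilon$-good, then some rotation at level $h$ satisfies both of the following:*

(i) *level $h$ is $\varepsilon\sqrt{c_1/q}$-good;*

(ii) *whenever $|S|\le\dim V_h+4t_h$, some nonzero $v\in V_h$ has $|v_S|\le4\varepsilon^2|v|$.*

*Proof.* Write $n,t,M$ for $n_h,t_h,M_h$, and $n',t'$ for $n_{h-1},t_{h-1}$. Assume $q_0\ge100$ and take a Haar rotation. We write $P_W$ for the orthogonal projection onto $W$.

We record a consequence of Lemma 5.2. Suppose $N\ge M/2$, $t\le u\le11t/2$ and $\alpha\ge0.3$. Except with probability $e^{-t^2}$, we have $\|Q^\top PQ-\alpha I\|_F^2=O(t/q)$. For $q_0$ large this implies that
$$Q^\top PQ\ \text{ has at most }t/20\text{ eigenvalues below }0.1. \tag{5.2}$$

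*Step 1: subspaces that do not depend on the rotation.* Split a set $S$ into its parts $S_a$ in the $q^2$ blocks. Call $S$ *admissible* if $\sum_ae(S_a)\le5t$. Since $\hat X\subseteq X_h$, every $S$ with $e(S)\le5t$ is admissible. For $y\in\mathbb R^M$ put
$$\hat\rho(y)^2=\sum_a\rho_{S_a}(y_a)^2=\min_{x\in\hat X}|(\hat Jy+x)_S|^2 .$$
Let $E$ be the span of the eigenvectors of $\hat\rho^2$ with eigenvalue at most $\varepsilon^2$, and let $\mathcal N\subseteq E$ be the kernel of $\hat\rho$.

Suppose that $S$ is admissible and that $\beta$ blocks have $e(S_a)>5t'$. By (5.1),
$$5.5\,\beta t'\le\sum_a\big(e(S_a)+t'/2\big)\le5t+M/2\le0.55M .$$
So at most a tenth of the blocks are of this kind. Goodness of the other blocks, together with (5.1), gives
$$\dim E\ge0.81M,\qquad \dim\mathcal N\ge M/2-5t\ge0.45M. \tag{5.3}$$
Fix $\mathcal N_0\subseteq\mathcal N$ of dimension exactly $M/2-5t$, and let $E'=E\cap\mathcal N_0^\perp$. Then $\dim E'\ge0.3M$.

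*Step 2: proof of (i).* Fix an admissible $S$. Let $U=\operatorname{im}[U_1\ U_2]$ and $Z=U\cap\mathcal N_0^\perp$. The orthogonal complement of $Z$ in $U$ is $P_U\mathcal N_0$.

Almost surely $\dim Z=11t/2$. By invariance under rotations fixing $\mathcal N_0$, the space $Z$ is uniformly distributed in $\mathcal N_0^\perp$. So (5.2) applies to the compression $G$ of $P_{E'}$ to $Z$. The eigenvectors of $G$ with eigenvalue at least $0.1$ then span a space $Z_1$ of codimension at most $t/20$ in $Z$.

Given $U$, the matrix $U_1$ is a uniform frame in $U$, and $\dim Z/\dim U\le11/q$. Lemma 5.2 gives $\|P_ZU_1\|_F^2=O(t/q)$, except with probability $e^{-t^2}$. For a suitable $c_1$, at most $t/20$ squared singular values of $P_ZU_1$ then exceed $c_1/(10q)$.

Consequently, there is a subspace of $\mathbb R^t$ of dimension at least $0.9t$ whose vectors $z$ satisfy
$$\zeta:=P_ZU_1z\in Z_1,\qquad |\zeta|^2\le\frac{c_1}{10q}|z|^2 .$$
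For such $z$, set $y'=P_{E'}G^{-1}\zeta$, with the inverse taken on $Z_1$. Then $P_Zy'=\zeta$ and $|y'|^2=\zeta^\top G^{-1}\zeta\le10|\zeta|^2$.

The vector $U_1z-P_Uy'$ lies in $U$ and is orthogonal to $Z$. It therefore equals $P_Uy_0$ for some $y_0\in\mathcal N_0$. Thus $y'+y_0\in U_1z+\operatorname{im}U_0$, and
$$\rho_S(z)\le\hat\rho(y'+y_0)=\hat\rho(y')\le\varepsilon|y'|\le\varepsilon\sqrt{c_1/q}\,|z| .$$
The other half of (i) follows by exchanging $X$ with $Y$ and $U_0$ with $U_2$.

*Step 3: proof of (ii).* Let $|S|\le\dim V_h+4t=n/2+4.5t$. If a nonzero vector of $\hat X$ vanishes on $S$, we are done. Otherwise $S$ is admissible, and the minimum defining $\hat\rho(y)$ is attained at a unique vector $\psi y\in\hat Jy+\hat X$. The map $\psi$ is linear, and $|(\psi y)_S|\le\varepsilon|y|$ on $E$. We use the $Y$-half of the hypothesis to show that $\psi y$ is often long.

In block $a$, restriction to $S_a$ is injective on $X_{h-1}$. The vectors of $Y_{h-1}$ supported on $S_a$ are orthogonal to the image of this restriction, so they span at most $|S_a|-(n'-t')/2$ dimensions. Hence $e(S_a^c)\le t'/2$ when $e$ is computed with $Y$ in place of $X$.

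Goodness now gives a subspace $E^*\subseteq\mathbb R^M$ of dimension at least $0.9M$, such that each $y\in E^*$ has some $v^*\in\hat Jy+\hat Y$ with $|v^*_{S^c}|\le\varepsilon|y|$. For $y\in\mathcal N\cap E^*$, the vector $\psi y$ vanishes on $S$, and so
$$|y|^2=\langle\psi y,v^*\rangle\le\varepsilon\,|\psi y|\,|y| .$$
By (5.3), $\dim(\mathcal N\cap E^*)\ge0.35M$. Let $H\subseteq E$ be the span of the eigenvectors of the form $|\psi y|^2$ on $E$ with eigenvalue at least $\varepsilon^{-2}$. Then
$$\dim H\ge0.35M,\qquad |\psi y|\ge|P_Hy|/\varepsilon\quad\text{for all }y\in E.$$
The space $H$ does not depend on the rotation.

The intersection $E\cap\operatorname{im}[U_0\ U_1]$ is a uniformly distributed subspace of $E$ of dimension at least $0.3M$. Apply (5.2) to a uniformly chosen $t$-dimensional subspace of it. Except with probability $e^{-t^2}$, the intersection contains a unit vector $y$ with $|P_Hy|^2\ge0.1$. Then $v=\psi y$ lies in $V_h$, with $|v_S|\le\varepsilon$ and $|v|\ge1/(4\varepsilon)$.

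*Step 4: union bound.* For each $S$ we have excluded at most five events, each of probability at most $e^{-t^2}=e^{-2n}$. Since $5\cdot2^ne^{-2n}<1$, one rotation works for all $S$. ∎

## 6. Conditioning by an arbitrary subcomplex

We now encode $V_h$ in a complex. A subcomplex might omit triangles from the computation of $V_h$ as well as from its outputs. We make this too costly by scaling the outputs down through repeated halving.

**Lemma 6.1 (One scale).** *For all sufficiently large $s$, there is a bounded-degree clique complex $\mathcal K^{(s)}$ with $\mu\le s^2$ triangles in which every $T$ of excess at most $\mu/s$ satisfies*
$$\kappa(T,w)\ge s^2e^{-O(\sqrt{\ln s})}\qquad\text{for all }w.$$

*Proof.* Take $q=\lceil e^{\sqrt{\ln s}}\rceil$ and $h=\lfloor\ln s/\ln q\rfloor-3$, so that $q^{h+3}\le s<q^{h+4}$ and $h\le\sqrt{\ln s}$. Put $n=n_h$, $d=\dim V_h$ and $\sigma=4(c_1/q)^{h-1}$. Then
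$$1/n\le\sigma\le s^{-1}e^{O(\sqrt{\ln s})}. \tag{6.1}$$

*The circuit.* Consider the tree of the construction, with $q^{2(h-i)}$ nodes at level $i$. A node at level $i\ge1$ receives $z\in\mathbb R^{t_i}$ from its parent and has a free input $a$. It computes $U_0a+U_1z$ and splits the result among its children. At the root, $z$ is also a free input. The vectors that reach level 0 form the output. This defines an isometry $\Lambda:\mathbb R^d\to\mathbb R^n$ with image $V_h$, written as a product of $h$ isometries.

Let $b=\lceil4\log_2n\rceil$. Replace each entry of the rotations by a binary fraction $\pm0.\beta_1\dots\beta_b$ within $2^{-b}$ of it. Each of the $h$ factors changes by at most $n^{-3}$ in norm. So the new map $\tilde\Lambda$ satisfies $\|\tilde\Lambda-\Lambda\|\le1/n$, and its partial products have norm at most 2.

We express $\tilde\Lambda$ by forms called *gates*. Each gate introduces one variable, and the gates all vanish exactly when the computation is correct.

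- Each scalar entering a node is replicated along a chain of forms $g-g'$, with one copy per use.
- A product with $0.\beta_1\dots\beta_b$ uses the forms $2g_k-g_{k+1}-\beta_kx_k$ for $k=b,\dots,1$. Here $g_{b+1}=0$ and the $x_k$ are copies of the other factor.
- The signed products are added one at a time, by forms $g-g'\mp g''$.

A node at level $i$ uses $O(M_i^2b)$ gates, so there are $O(hb\,q^{2h+2})$ gates in total.

To each of the $n$ outputs, say $g_0$, attach a *tail* with $b$ new variables and $b+1$ forms,
$$\varphi_k=2g_k-g_{k-1}\quad(1\le k\le b),\qquad \varphi_{b+1}=g_b .$$
For given $g_0$, these forms can take any values that satisfy
$$g_0=2^b\varphi_{b+1}-\sum_{k=1}^b2^{k-1}\varphi_k. \tag{6.2}$$

The gates and tails make up a short system $R$. Let $\mathcal K^{(s)}=\mathcal K(R)$. For large $s$,
$$\mu=O(h^2q^{2h+2}\ln q)\le q^{2h+3}\le s\,q^h .$$
Hence $\mu\le s^2$ and $\mu/s\le4t_h$. The matrix $R$ is injective, by (6.2) and the injectivity of $\tilde\Lambda$. It has $n-d$ more rows than columns, so Lemma 3.2(i) gives $\mu-r=n-d$.

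Let $T$ be spanning, with excess at most $4t_h$. By (6.1), it suffices to show that $\kappa(T,w)\ge1/(32\sigma^2)$.

*Case 1: the piece of some gate is incomplete.* Set all free inputs to zero. Give this gate the value 1 and all other gates the value 0. Each entry computed by the affected node has modulus at most 1, so the output has norm at most $2\sqrt n$. In each tail, set $\varphi_1=\dots=\varphi_b=0$. The last forms of the tails then have total norm at most $2\sqrt n\,2^{-b}\le\sigma$. By (3.1), $\kappa(T,w)\ge1/(2\sigma^2)$.

*Case 2: all omitted triangles lie in tails.* No tail has two incomplete pieces. Otherwise (6.2), with $g_0=0$, would give a nonzero $Rg$ supported on these two pieces, contradicting (3.1). By Lemma 3.2(ii), each tail thus omits at most one triangle.

At least $n-d-4t_h$ triangles are omitted. So the set $S$ of outputs with complete tails has $|S|\le d+4t_h$. Theorem 5.1 provides a unit input whose output $v$ under $\tilde\Lambda$ satisfies
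$$|v|\ge1/2,\qquad |v_S|\le\sigma+1/n\le2\sigma .$$

Use this input and let all gates vanish. In each tail, satisfy (6.2) using a single form: the last one if the tail is complete, and the one with the incomplete piece otherwise. All coefficients in (6.2) have modulus at most $2^b$, so $|Rg|\ge2^{-b}|v|$. The complete pieces carry norm exactly $2^{-b}|v_S|$. By (3.1), $\kappa(T,w)\ge1/(32\sigma^2)$. ∎

**Theorem 6.2 (Conditioning by an arbitrary subcomplex).** *There is a constant $c_2$ such that the following hold for every $m$.*

(i) *There is an unweighted bounded-degree clique complex with at most $m$ triangles in which, for every $0\le j\le m$, every $T$ of excess at most $j$ and all weights $w$,*
$$\kappa(T,w)\ge s^2e^{-c_2\sqrt{\ln s}},\qquad s=\frac{m}{\max\{j,\sqrt m\}} .$$

(ii) *For $1\le j\le m$, every 2-complex with at most $m$ triangles has a set $T$ of excess at most $j$ and weights $w$ with $\kappa(T,w)\le16(m/j)^2$.*

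*Proof.* (i) Consider all $i\ge1$ such that Lemma 6.1 applies to $2^i$ and $2i^24^i\le m$. Let $\mu_i$ be the number of triangles of $\mathcal K^{(2^i)}$, and take
$$N_i=\Big\lfloor\frac m{2i^2\mu_i}\Big\rfloor\ge\frac m{4i^2\mu_i}$$
disjoint copies of it. The union over all such $i$ has at most $m$ triangles. If there is no such $i$, take a single triangle.

For bounded $s$, the claim follows from $\kappa\ge1$ by enlarging $c_2$. For large $s$, let $i$ be the largest integer with $4i^22^i\le s$. This index occurs in the union because $s^2\le m$, and $2^i\ge s/O(\ln^2s)$.

A spanning $T$ has nonnegative excess in every copy of every block. Some copy of $\mathcal K^{(2^i)}$ therefore has excess at most
$$\frac j{N_i}\le\frac{4i^2\mu_i}s\le\frac{\mu_i}{2^i}.$$
The condition number on the union is at least that on this copy, and Lemma 6.1 gives the bound.

(ii) This is a direct consequence of [3, Thm. 3.1]. That theorem states that, for $\delta>1$ with $\delta r$ an integer, a sum of positive semidefinite rank-one matrices of total rank $r$ has a reweighted subsum of at most $\delta r$ terms with relative condition number at most $(\sqrt\delta+1)^2/(\sqrt\delta-1)^2$.

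If $r+j\ge m$, keep all triangles. Otherwise take $\delta=1+j/r$, which gives $(\sqrt{r+j}+\sqrt r)^4/j^2\le16(m/j)^2$. ∎

**Remark 6.3.** The two parts of Theorem 6.2 agree up to a factor $(m/j)^{o(1)}$ when $j\ge\sqrt m$. For smaller $j$ the lower bound is $m^{1-o(1)}$, and we do not prove that it is sharp. Sharpness would follow from the conjecture of Goreinov, Tyrtyshnikov and Zamarashkin [7] that every real $m\times r$ matrix with orthonormal columns has an $r\times r$ submatrix with smallest singular value at least $m^{-1/2}$. See [13] for the case $r=2$.
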